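# THE OPTIMAL DIMENSION EXPONENT FOR THE HIGH-ACCURACY MINIMIZATION OF THE SUM OF MANY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many subgradient or proximal calls to the individual summands are needed to minimize the average of $N$ convex $1$-Lipschitz functions over the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$. A randomized splitting algorithm is shown to use $O(N\sqrt d\,\ell^2)+(d\ell)^{O(1)}$ calls, where $\ell=\log(2Nd/\varepsilon)$. Conversely, for $N\ge2$ and $\varepsilon\le 1/(Nd^2)$, every randomized algorithm needs $Nd^{1/2-o(1)}$ calls and every deterministic algorithm needs $\Omega(Nd/\log d)$ calls, even if proximal operators may be evaluated in arbitrary metrics. Hence, when $N$ and $1/\varepsilon$ are suitably large powers of $d$, the optimal number of calls per summand is $d^{1/2+o(1)}$ with randomization and $d^{1+o(1)}$ without it.

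**Keywords.** Convex feasibility problem; Finite sum; Oracle complexity; Randomized splitting algorithm; Scaled proximal operator.

## 1. Introduction

Let $B$ be the closed unit ball of $\mathbb R^d$. We study the problem

$$\min_{x\in B}\ F(x)=\frac1N\sum_{i=1}^N g_i(x),\tag{1.1}$$

where the functions $g_i:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz, and can only be examined one at a time. The summands may be smooth or nonsmooth. Distance functions give the convex feasibility problem.

Splitting algorithms are the usual tool for such sums. Raguet et al. [1] introduced a generalized forward-backward method, and Davis and Yin [2] introduced three-operator splitting. Guo and Wang [3] added inertia, relaxation and scaling operators $D_i$. For a sum $\sum_i(f_i+g_i)$ they passed to a product space, where the main step is

$$x_{i,n}=\operatorname{prox}_{\gamma_ng_i}\big[2\bar y_n-\theta_{i,n}-\gamma_nD_i\nabla f_i(\bar y_n)\big],\qquad i=1,\dots,N.$$

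Every iteration calls every summand. This raises the question of how often each summand has to be called, and of how much any scaling or acceleration can save.

The answer is known when the dimension is unrestricted. Woodworth and Srebro [4] showed that, up to logarithms, deterministic algorithms need $N/\varepsilon$ calls and randomized algorithms need $\min\{\varepsilon^{-2},N+\sqrt N/\varepsilon\}$ calls. Their lower bounds require the dimension to grow with the number of calls. Arjevani and Shamir [5] removed this requirement for smooth sums, but only for a restricted class of algorithms. For recent bounds on other classes of sums, see [6, 7].

Much less is known when the summands far outnumber the variables and high accuracy is required. A cutting-plane method [8] uses $O(Nd\log(1/\varepsilon))$ calls. Dong et al. [9] improved this when each summand depends on few coordinates, but their bound is again of order $Nd$ in general. Clarkson's sampling method [10] for linear programming also makes order $d$ passes over the constraints. Fewer passes are known for explicit linear programs [11] and for sums of norms [12]. To our knowledge, no published algorithm for general summands improves the coefficient $d$ of $N$ while keeping a polylogarithmic dependence on $1/\varepsilon$.

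We determine the exponent of $d$ in this coefficient. Put $\ell=\log(2Nd/\varepsilon)$. The results are as follows, where the lower bounds assume $N\ge2$ and $d$ large.

| Result | Algorithms | Number of calls | Accuracy |
|---|---|---|---|
| Theorem 3.1 | randomized | at most $O(N\sqrt d\,\ell^2)+(d\ell)^{O(1)}$ | $\varepsilon\le1/2$ |
| Theorem 4.1 | randomized | at least $Nd^{1/2-o(1)}$ | $\varepsilon\le1/(Nd)$ |
| Theorem 4.3 | deterministic | at least $\Omega(Nd/\log d)$ | $\varepsilon\le1/(Nd^2)$ |

The upper bound needs only function values together with either subgradients or ordinary proximal operators. The lower bounds also allow proximal operators with arbitrary scaling. The randomized bounds match up to $d^{o(1)}$ when $N$ and $1/\varepsilon$ are suitably large powers of $d$ (Corollary 4.4). Only oracle calls are counted.

The algorithm builds on simulated annealing and the entropic barrier [13, 14, 15], and on proximal path-following [16]. Its use of a random subset follows the sampling arguments of [10, 17]. Measuring the importance of a summand at log-concave samples was done for norms in [12]. The new observation is that the Gibbs measure of a small, unweighted random subsum provides a barrier in whose local geometry almost all other summands are nearly affine.

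The lower bounds use chains of hidden constraints, as in [4, 8, 18]. The order $\sqrt d$ also occurs in the parallel lower bound of Bubeck et al. [19], where one oracle sees the whole chain. Here the links lie in different summands and cannot conceal one another. We conceal them by a construction based on Reed–Solomon codes.

Section 2 collects definitions and lemmas. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds. Section 5 applies the results to feasibility problems and to smooth sums.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants, which may change from line to line. For a positive definite matrix $D$, write $\|v\|_D=\langle Dv,v\rangle^{1/2}$. The projection onto a closed convex set $K$ is $P_K$. The mean and covariance of a probability measure $\nu$ are $m(\nu)$ and $\Sigma(\nu)$. We write TV for total variation distance and KL for relative entropy.

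**Definition 2.1.** (i) A *first-order call* $(i,y)$ returns $g_i(y)$ and the element of least norm in $\partial g_i(y)$.

(ii) A *scaled proximal call* $(i,z,D)$, with $D$ positive definite, returns

$$y=\arg\min_x\Big\{g_i(x)+\tfrac12\|x-z\|_{D^{-1}}^2\Big\}\quad\text{and}\quad g_i(y).$$

It is an *ordinary* proximal call if $D=\gamma I$.

(iii) If $g_i=\operatorname{dist}(\cdot,K)$, the *contact point* of either kind of call is $P_Ky$.

The choice of subgradient in (i) plays no role in Section 3.

**Definition 2.2.** An *$\varepsilon$-solution* is a point $x\in B$ with $F(x)\le\min_BF+\varepsilon$. Let $Q_{\rm det}(N,d,\varepsilon)$ be the least number of calls, of both kinds, with which a deterministic algorithm finds an $\varepsilon$-solution of every instance of (1.1). Define $Q_{\rm ran}(N,d,\varepsilon)$ in the same way for randomized algorithms with success probability at least $2/3$. Outputs are always taken in $B$.

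**Lemma 2.3.** *Let $K'$ be obtained from a nonempty closed convex set $K$ by adding finitely many linear inequalities. Suppose that they hold strictly at the contact point of a call to $\operatorname{dist}(\cdot,K)$. Then the same call to $\operatorname{dist}(\cdot,K')$ has the same answer and the same contact point.*

*Proof.* Since $P_K$ is continuous, $P_K=P_{K'}$ near $y$. The two distance functions therefore agree near $y$, and so they have the same subdifferential there. □

**Lemma 2.4.** [14, 20] *Let $X$ be a real random variable with a log-concave density, mean $0$ and variance $1$. Then its density is at most $1$, and*

$$\mathbb P(X\ge0)\ge1/e,\qquad |\mathbb EX^3|\le2,\qquad \mathbb EX^4\le C.$$

By Prékopa's theorem, this applies to the standardized one-dimensional marginals of any log-concave density. In the next two lemmas, $\nu$ has a compactly supported log-concave density $p$ on $\mathbb R^d$, with mean $m$ and covariance $\Sigma$.

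**Lemma 2.5.** *(i) Every closed convex set of $\nu$-measure at least $0.8$ contains $\{x:\|x-m\|_{\Sigma^{-1}}\le1/8\}$.*

*(ii) For each $\delta>0$ there is $\eta_0>0$, depending only on $\delta$, with the following property. If $0<\eta\le\eta_0/\sqrt d$ and $\bar\nu$ has density proportional to $p^{1+\eta}$, then*

$$\|m-m(\bar\nu)\|_{\Sigma(\bar\nu)^{-1}}\le\delta,\qquad \Sigma(\bar\nu)\preceq(1+\delta)\Sigma.$$

*Proof.* (i) Otherwise, by separation and Lemma 2.4, the set misses a half-space of measure at least $1/e-1/8>0.2$.

(ii) We first repeat an estimate from [13]. Put $Z(a)=\int p^a$. The function $a^dZ(a)=\int p(y/a)^a\,dy$ is log-concave by Prékopa's theorem. Hence

$$1+\chi^2(\bar\nu\|\nu)=\frac{Z(1)Z(1+2\eta)}{Z(1+\eta)^2}\le\Big(\frac{(1+\eta)^2}{1+2\eta}\Big)^d\le e^{\eta_0^2},$$

and $\mathrm{TV}(\nu,\bar\nu)\le\eta_0$ for $\eta_0\le1$.

Fix a direction and couple the corresponding marginals $X,\bar X$ so that $\mathbb P(X\ne\bar X)\le\eta_0$. Let $s,\bar s$ be their standard deviations, and let $a=|\mathbb EX-\mathbb E\bar X|$. Hölder's inequality and Lemma 2.4 give

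$$\max\{a,|s-\bar s|\}\le\|X-\bar X\|_{L^2}\le\eta_0^{1/4}\|X-\bar X\|_{L^4}\le C\eta_0^{1/4}(s+\bar s+a).$$

For small $\eta_0$ this proves both assertions. □

**Lemma 2.6.** *Let $\nu_u$ have density proportional to $e^{\langle u,y\rangle}p(y)$, and let $r=\|u\|_\Sigma$. Then*

$$\langle u,m(\nu_u)-m\rangle\ge r^2/(1+r).$$

*If $r\le1/4$, then also $\mathrm{TV}(\nu_u,\nu)\le r$ and*

$$(1-r)^2\Sigma\preceq\Sigma(\nu_u)\preceq(1-r)^{-2}\Sigma,\qquad \|m(\nu_u)-m-\Sigma u\|_{\Sigma^{-1}}\le2r^2.$$

*Proof.* The function $\Lambda(u)=\log\int e^{\langle u,y\rangle}d\nu$ has gradient $m(\nu_u)$ and Hessian $\Sigma(\nu_u)$. It is self-concordant by the third-moment bound in Lemma 2.4; see [14]. The first inequality and the covariance bounds are standard properties of self-concordant functions [21, Section 4.1].

Integrating the covariance bounds along $[0,u]$ gives the last inequality. It also gives $\mathrm{KL}(\nu\|\nu_u)=\Lambda(u)-\langle m,u\rangle\le r^2$. Pinsker's inequality then bounds TV. □

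**Lemma 2.7.** *(i) [22] Let $\psi:B\to\mathbb R$ be convex and $L$-Lipschitz, and let $0<\zeta\le1/2$. Using at most $C(d\log(L+3)/\zeta)^C$ values of $\psi$, one can draw a point whose law is within TV distance $\zeta$ of the law with density proportional to $e^{-\psi}$ on $B$.*

*(ii) [8] A convex function with oscillation at most $M$ on a convex body in $\mathbb R^d$ can be minimized on that body to accuracy $\zeta$, deterministically, using $O(d\log(2+M/\zeta))$ values and subgradients.*

## 3. The Sampled Splitting Algorithm and Its Convergence Analysis

We state the algorithm in Subsection 3.1 and analyze it in Subsection 3.2. For $S\subset\{1,\dots,N\}$, write $G_S=\sum_{i\in S}g_i$. Put $G=NF$ and $G^*=\min_BG$. Given $S$, let $\nu_{\theta,\beta}$ be the probability measure on $B$ with density proportional to

$$\exp\big(\langle\theta,y\rangle-\beta G_S(y)\big).$$

### 3.1. Sampled splitting algorithm

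Three absolute constants are fixed in this order: a small $\rho\le0.01$, a small $\eta_0$, and a large $C_0$. Set

$$\eta=\eta_0/\sqrt d,\qquad \beta_t=(1+\eta)^{t-1}\rho/N.$$

Let $T$ be the first index with $N\beta_T\ge(100d/\varepsilon)^2$, so that $T=O(\sqrt d\,\ell)$. Put $n_1=\lceil C_0d^2T\rceil$ and $n_2=\lceil C_0\ell\rceil$.

Let $\kappa\ge1$ be the bound in Lemma 2.7(i) on the total number of values needed for $n_1+n_2$ samples, with $L=2N\beta_T$ and $\zeta=1/(100T(n_1+n_2))$. Then $\kappa=(d\ell)^{O(1)}$.

**Initialization.** Choose $j$ uniformly from $\{0,\dots,\lceil N/\kappa\rceil-1\}$, and choose a uniformly random set $S$ of $j$ indices. Put $\theta_1=0$.

For $t=1,\dots,T$, with $\theta=\theta_t$ and $\beta=\beta_t$, perform the following steps.

**Step 1 (scaling).** Draw $n_1+n_2$ independent points from $\nu_{\theta,\beta}$ by Lemma 2.7(i). Let $z$ and $D$ be the empirical mean and covariance of the first $n_1$ points. Abort if $D$ is singular.

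**Step 2 (screening).** For each $i\notin S$, obtain $s_i\in\partial g_i(z)$ and define

$$b_i(y)=\beta\big(g_i(y)-g_i(z)-\langle s_i,y-z\rangle\big)\ge0.$$

Let $\sigma_i$ be the $\lceil0.9n_2\rceil$-th smallest value of $b_i$ at the other $n_2$ points.

**Step 3 (selection).** Put $W=\sum_{i\notin S}\min\{1,\sigma_i\}$ and $\lambda=C_0(1+W)d\ell$. Place each $i\notin S$ in a set $J$ independently, with probability $p_i=\min\{1,\lambda\sigma_i\}$.

**Step 4 (scaled proximal step).** On $E=\{x:\|x-z\|_{D^{-1}}\le1/20\}$, use Lemma 2.7(ii) to find a minimizer $x_t$, to accuracy $\rho^4$, of

$$\tilde\varphi(x)=\sum_{i\in J}\frac{b_i(x)}{p_i}+\Big\langle\theta+\beta\sum_{i\notin S}s_i,\,x\Big\rangle+\frac12\|x-z\|^2_{D^{-1}}.$$

**Step 5 (dual update).** Let $\theta^+$ be the projection of $\theta+D^{-1}(x_t-z)$ onto the ball $N\beta B$ in the norm $\|\cdot\|_D$. Put $\theta_{t+1}=(1+\eta)\theta^+$.

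The output is $x_T$. Step 5 ensures $\|\theta_t\|\le N\beta_t$, so Lemma 2.7(i) always applies with the stated $L$.

### 3.2. Convergence and number of calls

**Theorem 3.1.** *Let $N,d\ge1$ and $0<\varepsilon\le1/2$. With probability at least $0.9$, the sampled splitting algorithm returns an $\varepsilon$-solution of (1.1) after at most*

$$CN\sqrt d\,\ell^2+C(d\ell)^C$$

*first-order calls. The same bound can be attained with ordinary proximal calls alone.*

*Proof.* We may treat the samples as exact, because this changes the law of the run by at most $0.01$ in TV. The proof has five parts. The first two describe a central path, the third shows that the algorithm follows it, and the last two bound the error and the number of calls. In Part 3, the constant $C$ does not depend on $\rho$.

**Part 1: the central path.** Fix $S$ and $0<\beta\le\beta_T$. The function

$$\theta\mapsto\log\int_Be^{\langle\theta,y\rangle-\beta G_S(y)}dy+(\beta G_{S^c})^*(-\theta),$$

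where the star denotes the Fenchel conjugate, is strictly convex and lower semicontinuous. Its domain is nonempty and lies in $N\beta B$. Let $\theta_\beta$ be its minimizer, and let $m_\beta,\Sigma_\beta$ be the mean and covariance of $\nu_\beta:=\nu_{\theta_\beta,\beta}$. The optimality condition is

$$-\theta_\beta\in\beta\,\partial G_{S^c}(m_\beta).\tag{3.1}$$

Let $U$ be the uniform law on $B$. For a probability measure $\mu$ on $B$, define

$$\Phi_S(\mu)=\mathrm{KL}(\mu\|U)+\beta\,\mathbb E_\mu G_S+\beta G_{S^c}(m(\mu)),\qquad V_\beta(S)=\Phi_S(\nu_\beta).$$

A direct computation and (3.1) give

$$\begin{aligned}\Phi_S(\mu)-V_\beta(S)&=\mathrm{KL}(\mu\|\nu_\beta)+\beta G_{S^c}(m(\mu))-\beta G_{S^c}(m_\beta)+\langle\theta_\beta,m(\mu)-m_\beta\rangle\\&\ge\mathrm{KL}(\mu\|\nu_\beta).\end{aligned}\tag{3.2}$$

For $x\in B$, let $\mu_x$ be uniform on $(1-r)x+rB$, where $r=1/(1+N\beta)$. Its support lies within distance $2r$ of $x$, and $\mathrm{KL}(\mu_x\|U)=d\log(1+N\beta)$. Put $A=d\log(1+N\beta_T)+4$. Use Jensen's inequality, and then (3.2) with $\mu=\mu_x$ for a minimizer $x$ of $G$ on $B$. This yields

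$$\beta G^*\le\beta G(m_\beta)\le V_\beta(S)\le\beta G^*+A.\tag{3.3}$$

For $i\notin S$, put $\delta_i=V_\beta(S\cup\{i\})-V_\beta(S)$. Let $\nu'$ be the measure $\nu_\beta$ associated with $S\cup\{i\}$. By (3.2),

$$\delta_i\ge\mathrm{KL}(\nu'\|\nu_\beta)+\beta\big(\mathbb E_{\nu'}g_i-g_i(m(\nu'))\big),\tag{3.4}$$

and both terms on the right are nonnegative.

Let $v_j$ be the average of $V_\beta$ over all sets of size $j$, and let $M=\lceil N/\kappa\rceil$. For the random set $S$ of the algorithm, (3.3) gives

$$\mathbb E\sum_{i\notin S}\delta_i=\frac1M\sum_{j=0}^{M-1}(N-j)(v_{j+1}-v_j)\le\frac{NA}{M}\le\kappa A.\tag{3.5}$$

**Part 2: the path moves slowly.** Let $\beta'=(1+\eta)\beta$ and $\bar\theta=(1+\eta)\theta_\beta$. The density of $\nu_{\bar\theta,\beta'}$ is proportional to the $(1+\eta)$-th power of that of $\nu_\beta$. Denote its mean and covariance by $\bar m,\bar\Sigma$. Choose $\eta_0\le0.1$ by Lemma 2.5(ii) with $\delta=\rho/8$.

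Put $u=\theta_{\beta'}-\bar\theta$ and $r=\|u\|_{\bar\Sigma}$. By (3.1) and the monotonicity of $\partial G_{S^c}$, we have $\langle u,m_{\beta'}-m_\beta\rangle\le0$. Lemma 2.6 then gives

$$\frac{r^2}{1+r}\le\langle u,m_{\beta'}-\bar m\rangle\le\langle u,m_\beta-\bar m\rangle\le\frac{r\rho}8.$$

Thus $r\le\rho/4$. The covariance bounds in Lemmas 2.5 and 2.6 now imply

$$\|\theta_{\beta'}-(1+\eta)\theta_\beta\|_{\Sigma_{\beta'}}\le\rho/2,\qquad\Sigma_{\beta'}\preceq2\Sigma_\beta.\tag{3.6}$$

**Part 3: one iteration.** We show that, with high probability, the algorithm maintains

$$\|\theta_t-\theta_{\beta_t}\|_{\Sigma_{\beta_t}}\le\rho.\tag{3.7}$$

This holds for $t=1$, because $\|\theta_{\beta_1}\|\le\rho$ and $\Sigma_{\beta_1}\preceq I$.

Condition on the past, assume (3.7), and write $\nu=\nu_{\theta,\beta}$. By Lemma 2.6, $\mathrm{TV}(\nu,\nu_\beta)\le\rho$. Call the iteration *good* if the following hold:

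(a) $\|z-m(\nu)\|_{\Sigma(\nu)^{-1}}\le\rho^2$ and $(1-\rho)\Sigma(\nu)\preceq D\preceq(1+\rho)\Sigma(\nu)$;

(b) $\nu(b_i\le\sigma_i)\ge0.8$ and $\nu(b_i<\sigma_i)\le0.95$ for all $i\notin S$;

(c) $|\tilde\varphi-\varphi|\le\rho^4$ on $E$, where $\varphi$ is obtained from $\tilde\varphi$ by replacing its first sum with $\sum_{i\notin S}b_i$;

(d) $|J|\le100T\lambda W$.

For large $C_0$, each of these has probability at most $1/(100T)$ of being the first to fail. For (a), use Chebyshev's inequality and the fourth-moment bound: after standardizing $\nu$, the mean squared errors of the empirical mean and second-moment matrix are at most $Cd^2/n_1$. For (b), use the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $i$, noting that the last $n_2$ points are independent of $z$. For (d), use Markov's inequality.

To verify (c), put $E'=\{x:\|x-z\|_{D^{-1}}\le1/10\}$. By (a) and Lemma 2.5(i),

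$$\text{every closed convex set of $\nu$-measure at least $0.8$ contains }E'.\tag{3.8}$$

In particular $E'\subset B$, and by (b) we have $0\le b_i\le\sigma_i$ on $E'$. By convexity, $b_i$ is $20\sigma_i$-Lipschitz on $E$ for the norm $\|\cdot\|_{D^{-1}}$.

Only indices with $0<p_i<1$ contribute to $\tilde\varphi-\varphi$ on $E$, so this difference is $40N$-Lipschitz there. At a fixed point it is a sum of independent centered variables, bounded by $1/\lambda$ and with total variance at most $W/\lambda$. By Bernstein's inequality, its absolute value exceeds $\rho^4/2$ with probability at most $2\exp(-c\rho^8C_0d\ell)$. A union bound over a $\rho^4/(80N)$-net of $E$, of size at most $(CN/\rho^4)^d$, proves the claim for (c).

Now suppose that the iteration is good. Put $e=m_\beta-z+D(\theta-\theta_\beta)$. Then

$$e=\big[m_\beta+\Sigma_\beta(\theta-\theta_\beta)-m(\nu)\big]+\big[m(\nu)-z\big]+(D-\Sigma_\beta)(\theta-\theta_\beta).$$

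By (3.7), Lemma 2.6 and (a), we get $\|e\|_{D^{-1}}\le C\rho^2$. It follows that $\|m_\beta-z\|_{D^{-1}}\le C\rho$, so $m_\beta\in E$. Hence (c) gives $\varphi(x_t)\le\varphi(m_\beta)+3\rho^4$.

Up to a constant, $\varphi(x)=\beta G_{S^c}(x)+\langle\theta,x\rangle+\frac12\|x-z\|_{D^{-1}}^2$. Completing the square, we obtain

$$\big[\beta G_{S^c}(x_t)-\beta G_{S^c}(m_\beta)+\langle\theta_\beta,x_t-m_\beta\rangle\big]+\tfrac12\|x_t-m_\beta+e\|_{D^{-1}}^2\le3\rho^4+\tfrac12\|e\|^2_{D^{-1}}\le C\rho^4.\tag{3.9}$$

The bracket is nonnegative by (3.1). Moreover,

$$\theta+D^{-1}(x_t-z)-\theta_\beta=D^{-1}(x_t-m_\beta+e).$$

The projection in Step 5 does not increase the $D$-distance to $\theta_\beta$. Therefore $\|\theta^+-\theta_\beta\|_{\Sigma_\beta}\le C\rho^2\le\rho/4$ for small $\rho$. Together with (3.6), this proves (3.7) for $t+1$.

Thus all iterations are good with probability at least $0.96$. We assume this from now on.

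**Part 4: accuracy.** Let $t=T$ and $\psi=\beta G_S-\langle\theta_\beta,\cdot\rangle$. This function is $2N\beta$-Lipschitz, and $\nu_\beta$ minimizes $\mathrm{KL}(\mu\|U)+\mathbb E_\mu\psi$. Comparison with $\mu_x$, for a minimizer $x$ of $\psi$ on $B$, gives $\mathbb E_{\nu_\beta}\psi\le\min_B\psi+A$.

By Markov's inequality, the set $\{\psi\le\min_B\psi+10A\}$ has $\nu$-measure at least $0.9-\rho$. By (3.8), $\psi(x_T)\le\psi(m_\beta)+10A$. Adding (3.9) and using (3.3), we find

$$F(x_T)-\min_BF\le\frac{12A}{N\beta_T}\le\frac{60d}{\sqrt{N\beta_T}}\le\varepsilon.$$

**Part 5: the number of calls.** We claim that in every iteration

$$\min\{1,\sigma_i\}\le C\delta_i\qquad(i\notin S).\tag{3.10}$$

We may assume $\delta_i\le10^{-4}$. With $\nu'$ as in (3.4), let $m'=m(\nu')$ and $s'\in\partial g_i(m')$, and put

$$b'(y)=\beta\big(g_i(y)-g_i(m')-\langle s',y-m'\rangle\big)\ge0.$$

By (3.4), $\mathbb E_{\nu'}b'\le\delta_i$. By (3.4) and Pinsker's inequality, $\mathrm{TV}(\nu',\nu)\le0.01+\rho$. Hence $\nu(b'\le100\delta_i)\ge0.97$, and (3.8) shows that $b'\le100\delta_i$ on $E'$.

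The vector $a=\beta(s_i-s')$ belongs to $\partial b'(z)$, so $\|a\|_D\le1000\delta_i$. Furthermore,

$$b_i(y)\le b'(y)+|\langle a,y-z\rangle|,\qquad\mathbb E_\nu\langle a,y-z\rangle^2\le2\|a\|_D^2.$$

Chebyshev's inequality gives $\nu(b_i\le C\delta_i)\ge0.96$. By (b), $\sigma_i\le C\delta_i$, which proves (3.10).

By (3.5), with probability at least $0.99$ the sum of all $\delta_i$ over all $T$ values of $\beta$ is at most $100T\kappa A$. In that case (3.10) and (d) show that $W$ and $|J|$ are at most $(d\ell)^{O(1)}$ in every iteration. The calls in one iteration are then as follows.

- Step 1 uses at most $|S|\kappa\le N$ calls.
- Step 2 uses at most $N(n_2+1)$ calls.
- Step 4 uses $O(|J|d\ell)$ calls, since $\tilde\varphi$ has oscillation $O(N+N\beta_T)$ on $E\subset B$.

Multiplying by $T$ gives the stated bound. The total failure probability is at most $0.06$.

Finally, the Moreau envelope $g_i^\gamma(x)=\min_y\{g_i(y)+\|x-y\|^2/(2\gamma)\}$ is convex and $1$-Lipschitz, and satisfies $0\le g_i-g_i^\gamma\le\gamma/2$. One ordinary proximal call gives its value and gradient. Running the algorithm on the functions $g_i^\varepsilon$ with accuracy $\varepsilon/2$ proves the last assertion. □

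## 4. Lower Bounds

In this section $g_i=\operatorname{dist}(\cdot,K_i)$, where the $K_i\subset B$ are closed convex sets with a common point. We call this a *feasibility instance*. For such an instance, $\min_BF=0$ and $F\ge\max_ig_i/N$. Both kinds of calls are allowed.

### 4.1. Randomized algorithms

**Theorem 4.1.** *Let $N\ge2$, and let $d$ exceed an absolute constant. Suppose that a randomized algorithm makes at most*

$$N\sqrt d\,\exp\big(-C\sqrt{\log d\,\log\log d}\big)$$

*calls. Then, on some feasibility instance, its output $\hat x$ satisfies $\max_ig_i(\hat x)>1/d$ with probability at least $2/3$.*

The proof uses a chain of almost $\sqrt d$ linear constraints on a known polytope. Together the constraints single out one vertex. However, a vertex can violate a constraint only if it carries the secret label of the preceding one.

**Lemma 4.2.** *Let $h\ge3$ be an integer, $r=3h+2$, and let $q\ge8hr^h$ be prime. Put $k=1+q+\dots+q^h$, and let $d\ge2q^{2h+8}$. Let $\mathcal P$ be the set of polynomials of degree at most $r$ over $\mathbb F_q$.*

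*There are unit vectors $x(\omega)\in\mathbb R^d$ and vectors $w_1(\omega),\dots,w_k(\omega)$ of norm at most $\sqrt d$, indexed by $\omega\in\mathcal P^k$, such that $w_t(\omega)$ depends only on $\omega_1,\dots,\omega_t$, and the numbers $L_t=\langle w_t(\omega),x(\omega')\rangle$ satisfy:*

*(i) $L_t=0$ for all $t$ if $\omega'=\omega$;*

*(ii) $L_t\le q^2\,\mathbf 1\{\omega'_{t-1}=\omega_{t-1}\}$ for $t\ge2$;*

*(iii) $\sum_{t=1}^kL_t\ge1$ if $\omega'\ne\omega$.*

*Proof.* Take the complete $q$-ary tree of height $h$, with the children of each node indexed by $\mathbb F_q$. Number its nodes $1,\dots,k$ in depth-first preorder. A sequence $\omega$ places the symbol $\omega_s(c)$ on the edge from node $s$ to its child $c$.

Given $\omega,\omega'$, put $\omega_0=\omega'_0=0$, and use the following terms.

- An index $t$ is *matched* if $\omega_t=\omega_t'$.
- A node $t$ is *active* if $\omega$ and $\omega'$ place the same symbols on all edges from the root to $t$. Let $\Gamma_t$ be the indicator of this event.
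- The number $a_t$ is the fraction of $c\in\mathbb F_q$ with $\omega_t(c)=\omega'_t(c)$.

Thus $a_t=1$ if $t$ is matched, and $a_t\le r/q$ otherwise. We shall arrange that

$$L_t=\Gamma_t\,(1-a_t)\,(q^2a_{t-1}^3-1).\tag{4.1}$$

For $c=(c_0,c_1,c_2,c_3)\in\mathbb F_q^4$, form the string consisting of the symbols of $\omega'$ on the path from the root to $t$, followed by

$$\omega_t'(c_0),\quad\omega'_{t-1}(c_1),\quad\omega'_{t-1}(c_2),\quad\omega'_{t-1}(c_3).$$

Use one coordinate for each choice of $t$, $c$ and a string of the corresponding length. There are at most $q^{h+8}$ coordinates for each $t$, and at most $kq^{h+8}\le d$ in all. For every $(t,c)$, give $x(\omega')$ the entry $(kq^4)^{-1/2}$ at its own string and $0$ at the other strings. Then $\|x(\omega')\|=1$.

The right-hand side of (4.1) is the average over $c$ of

$$\Gamma_t\,\mathbf 1\{\omega_t(c_0)\ne\omega_t'(c_0)\}\Big(q^2\prod_{j=1}^3\mathbf 1\{\omega_{t-1}(c_j)=\omega'_{t-1}(c_j)\}-1\Big).$$

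For fixed $(t,c)$, this quantity is determined by the string and by $\omega_1,\dots,\omega_t$. Its absolute value is at most $q^2$. Hence (4.1) holds for a vector $w_t(\omega)$ with at most $q^{h+8}$ nonzero entries, each of absolute value at most $\sqrt k$. In particular $\|w_t(\omega)\|\le\sqrt d$.

Assertion (i) is immediate from (4.1). Assertion (ii) follows from $q^2(r/q)^3\le1$.

For (iii), call a node *bad* if it is active and unmatched. Call a bad node $t$ a *break* if $t-1$ is matched. By (4.1), a break has $L_t\ge(q^2-1)/2$, any other bad node has $L_t\ge-1$, and all remaining nodes have $L_t=0$. If $\omega'\ne\omega$, the first unmatched node is a break, so the number $n$ of breaks is positive.

Call a bad node a *head* if it is the root or its parent is matched. Every bad node is reached from a head by a descending path of bad nodes. A bad node has at most $r$ active children. Hence each head accounts for at most $1+r+\dots+r^h\le2r^h$ bad nodes.

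Consider a head with parent $s$. Then $s$ is active and matched. Let $t$ be the first unmatched node after $s$. The subtree of $s$ is an interval in preorder and contains an unmatched node, so $t$ is a descendant of $s$. All of $s,\dots,t-1$ are matched, and therefore $t$ is a break. Assign the head to this break. If the root is a head, it is itself a break, and we assign it to itself.

A break has at most $h$ ancestors, so it receives at most $hq$ heads. There are thus at most $2hqr^hn$ bad nodes, and

$$\sum_tL_t\ge n\Big(\frac{q^2-1}2-2hqr^h\Big)\ge\frac{q^2}4-\frac12\ge1.\qquad\square$$

*Proof of Theorem 4.1.* Take

$$h=\Big\lfloor\tfrac12\sqrt{\log d/\log\log d}\Big\rfloor,\qquad Q=(d/2)^{1/(2h+8)},$$

and a prime $q\in[Q/2,Q]$. Relative to $\sqrt{\log d\log\log d}$, the quantities $\log Q$ and $\log(8hr^h)$ have sizes $1+o(1)$ and $1/4+o(1)$. So Lemma 4.2 applies for large $d$, and

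$$k\ge2^{-h}Q^{-4}\sqrt{d/2}\ge\sqrt d\,\exp\big(-C\sqrt{\log d\log\log d}\big).$$

It suffices to give a random instance on which every deterministic algorithm with at most $Nk/8$ calls fails with probability at least $2/3$.

Choose labels $\omega_1,\dots,\omega_k\in\mathcal P$ and indices $I_1,\dots,I_k\in\{1,\dots,N\}$ independently and uniformly. Put $\tau=1/(4k)$ and

$$K=\operatorname{conv}\{x(\omega'):\omega'\in\mathcal P^k\},$$

$$K_i^{(s)}=\{x\in K:\ \langle w_t(\omega),x\rangle\le\tau\ \text{ for all }t\le s\text{ with }I_t=i\}.$$

The instance is given by $K_i=K_i^{(k)}$. By Lemma 4.2(i), all these sets contain $x(\omega)$. For each $p\in K$, fix in advance a probability vector $\pi_p$ with $p=\sum_{\omega'}\pi_p(\omega')x(\omega')$.

Consider the following *ideal run*. It keeps a level $s$, initially $0$. When summand $i$ is called, the level is raised by one repeatedly, as long as $s<k$ and $I_{s+1}=i$. The call is then answered for $\operatorname{dist}(\cdot,K_i^{(s)})$. The event that a given call is answered at level $s$, and the transcript up to that answer on this event, are determined by

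$$\omega_1,\dots,\omega_s,\qquad I_1,\dots,I_{\min\{s+1,k\}}.\tag{4.2}$$

First, we show that the ideal run is usually the true run. Suppose that a call to summand $i$ is answered at level $s$, with contact point $p$. Constraint $s+1$ does not belong to summand $i$. For $t\ge s+2$, the pair $(I_t,\omega_{t-1})$ is independent of (4.2). By Lemma 4.2(ii),

$$\langle w_t(\omega),p\rangle\le q^2\,\pi_p\{\omega':\omega'_{t-1}=\omega_{t-1}\}.$$

Since $|\mathcal P|=q^{r+1}$, Markov's inequality gives, conditionally on (4.2),

$$\mathbb P\big(I_t=i,\ \langle w_t(\omega),p\rangle\ge\tau\big)\le\frac{4kq^{1-r}}N.$$

Sum over $t$ and over the calls, and apply Lemma 2.3. The two runs differ with probability at most $k^3q^{1-r}/2\le4/q$.

Second, we show that the ideal run rarely reaches level $k$. For this purpose, continue the algorithm after its last call by cycling through the summands. Let $R_t$ be the number of distinct indices compared with $I_t$, up to and including the successful comparison.

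Given $\omega$ and $I_1,\dots,I_{t-1}$, the order in which indices are tried until this success is fixed. Hence the $R_t$ are independent and uniform on $\{1,\dots,N\}$. Reaching level $k$ takes at least $\sum_t(R_t-1)$ calls, and this sum has mean at least $Nk/4$. By Hoeffding's inequality, level $k$ is reached within $Nk/8$ calls with probability at most $e^{-k/32}$.

Finally, suppose that the ideal run ends below level $k$. Then its output $\hat x$ does not depend on $\omega_k$. Put $p=P_K\hat x$. Except with probability $2q^{-r-1}$, we have $\pi_p(\omega)\le1/2$. In that case Lemma 4.2(iii) gives $\sum_t\langle w_t(\omega),p\rangle\ge1/2$, so $\langle w_t(\omega),p\rangle\ge2\tau$ for some $t$. Since $K_{I_t}\subset K$,

$$\operatorname{dist}(\hat x,K_{I_t})\ge\operatorname{dist}(p,K_{I_t})\ge\frac{\tau}{\sqrt d}>\frac1d.$$

The three exceptional probabilities add up to less than $1/3$ for large $d$. □

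### 4.2. Deterministic algorithms

**Theorem 4.3.** *Let $N\ge2$, and let $d$ exceed an absolute constant. If a deterministic algorithm makes at most $cNd/\log d$ calls, then on some feasibility instance its output satisfies $\max_ig_i(\hat x)>1/d^2$.*

*Proof.* Put $\tau=d^{-2}$, $L=\lceil1+4\log_2d\rceil$ and $k=\lfloor c_1d/\log d\rfloor$, where $c_1$ is a small absolute constant. After adding dummy calls, divide the run into $k$ phases of $\lfloor N/2\rfloor$ calls each.

We construct orthonormal vectors $v_0,\dots,v_k$, and write $\alpha=(k+1)^{-1/2}$ and $x_t=\alpha(v_0+\dots+v_t)$. Choose $v_0$ arbitrarily and start with

$$K_i=\{x\in B:\langle v_0,x\rangle\ge\alpha\}\qquad(1\le i\le N).$$

Calls are answered for the current sets. At the end of each phase we add linear inequalities that hold strictly at all earlier contact points of the set concerned. By Lemma 2.3, all answers are correct for the final sets.

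Let $X_{i,t}$ be the matrix whose columns are the contact points of summand $i$ in the first $t$ phases. For a subspace $\Pi$, put

$$M_{i,t}(\Pi)=I+\tau^{-2}P_{\Pi^\perp}X_{i,t}X_{i,t}^{\mathsf T}P_{\Pi^\perp},\qquad\Psi_t(\Pi)=\sum_i\log\det M_{i,t}(\Pi)\ge0.$$

For a unit vector $w\perp\Pi$, the Schur complement formula gives

$$\Psi_t(\Pi)-\Psi_t(\Pi+\mathbb Rw)=-\sum_i\log\langle M_{i,t}(\Pi)^{-1}w,w\rangle,\tag{4.3}$$

where every term of the right-hand side is nonnegative.

Let $\Pi_t$ minimize $\Psi_t(\Pi)+\frac N8\dim\Pi$; in particular $\Pi_0=\{0\}$. Contact points lie in $B$, so Hadamard's inequality gives $\Psi_t(\{0\})\le\frac{kN}2\log(1+d^4)$. Hence $\dim\Pi_t\le4k\log(1+d^4)$.

At the end of phase $t$, choose $v_t$ orthogonal to $\Pi_{t-1}$, to $\Pi_t$, to the earlier vectors $v_s$, and to the normals of all inequalities added so far. For $t=k$, also require $v_k\perp\hat x$. At most $L$ inequalities will be added per phase, so these are $O(k\log d)<d$ linear conditions.

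Put $\Pi'=\Pi_{t-1}+\mathbb Rx_t$ and $M_i=M_{i,t-1}(\Pi')$. By the choice of $\Pi_{t-1}$, every unit vector $w\perp\Pi'$ satisfies

$$\Psi_{t-1}(\Pi')-\Psi_{t-1}(\Pi'+\mathbb Rw)\le\Psi_{t-1}(\Pi_{t-1})-\Psi_{t-1}(\Pi'+\mathbb Rw)\le N/4.$$

At least $N/2$ summands were not called in phase $t$. By (4.3), for each $u\perp\Pi'$ one of these summands $i$ satisfies

$$\langle M_i^{-1}u,u\rangle\ge e^{-1/2}\|u\|^2\ge\tfrac12\|u\|^2.$$

Put $a=M_i^{-1}u$. Then $a\perp\Pi'$. Since $M_i\succeq I$ and $X_{i,t}=X_{i,t-1}$,

$$\|a\|\le\|u\|,\qquad\|u-a\|^2\le\tfrac12\|u\|^2,\qquad\|X_{i,t}^{\mathsf T}a\|^2\le\tau^2\langle M_ia,a\rangle\le\tau^2\|u\|^2.$$

Start with $u=v_{t-1}-v_t$, which is orthogonal to $\Pi'$ and has norm $\sqrt2$. Add the inequality $\langle a,x\rangle\le2\tau$ to $K_i$. It holds strictly at all contact points of that summand. Replace $u$ by $u-a$ and repeat, $L$ times in all. We obtain

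$$v_{t-1}-v_t=a_1+\dots+a_L+u',\qquad\sum_j\|a_j\|\le5,\qquad\|u'\|\le\tau.\tag{4.4}$$

Each normal added in phase $t$ is orthogonal to $x_t$ and to all later vectors $v_s$. Hence $x_k$ belongs to all the final sets.

Let $\Delta=\max_i\operatorname{dist}(\hat x,K_i)$. By (4.4),

$$\alpha-\Delta\le\langle v_0-v_k,\hat x\rangle\le k\big((2L+1)\tau+5\Delta\big).$$

For small $c_1$ this implies $d^{-1/2}\le d^{-1}+d\Delta$, and so $\Delta>d^{-2}$. □

**Corollary 4.4.** *There is an absolute constant $a_0$ with the following property. Fix $a\ge a_0$ and $b\ge a+2$, and let $N=\lfloor d^a\rfloor$ and $\varepsilon=d^{-b}$. Then, as $d\to\infty$,*

$$Q_{\rm ran}(N,d,\varepsilon)=Nd^{1/2+o(1)},\qquad Q_{\rm det}(N,d,\varepsilon)=Nd^{1+o(1)}.$$

*Proof.* Since $\varepsilon\le1/(Nd^2)$, the lower bounds follow from Theorems 4.1 and 4.3. For the randomized upper bound, stop the algorithm of Theorem 3.1 when it exhausts its budget. Here $\ell=O(\log d)$, and the additive term is at most $N$ for large $a_0$. The deterministic upper bound is Lemma 2.7(ii) applied to $F$. □

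## 5. Examples

We close with two special cases of (1.1).

**Example 1 (convex feasibility).** Let $K_1,\dots,K_N$ be closed convex sets with a common point in $B$. We seek a point within distance $\delta\le1/2$ of every set. A first-order call to $\operatorname{dist}(\cdot,K_i)$ is equivalent to a projection onto $K_i$. Theorem 3.1 with $\varepsilon=\delta/N$ solves this problem, with probability at least $0.9$, using

$$O\big(N\sqrt d\,\log^2(2Nd/\delta)\big)+\big(d\log(2Nd/\delta)\big)^{O(1)}$$

projections. For $N\ge2$ and $\delta\le d^{-2}$, Theorems 4.1 and 4.3 show that randomized methods need $Nd^{1/2-o(1)}$ projections and deterministic methods need $\Omega(Nd/\log d)$ projections. This holds for every order of the sets and every use of inertia or relaxation.

**Example 2 (smooth summands).** Let $\gamma=1/(Nd^2)$, and replace each distance function in Section 4 by its Moreau envelope $g_i^\gamma$, whose gradient is $\gamma^{-1}$-Lipschitz. A first-order call to $g_i^\gamma$ is simulated by one ordinary proximal call to $g_i$.

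A scaled call $(i,z,D)$ to $g_i^\gamma$ is simulated by the call $(i,z,D+\gamma I)$ to $g_i$. Indeed, if the latter returns $y$, the former returns

$$x=y+\gamma(D+\gamma I)^{-1}(z-y),\qquad g_i^\gamma(x)=g_i(y)+\frac{\|x-y\|^2}{2\gamma}.$$

Both lower bounds therefore hold for these smooth summands at accuracy $\gamma/2$. They apply in particular to splitting methods that combine gradient and proximal steps, such as those of [1, 2, 3].

Three matters are not settled here. We have not determined the complexity when $N$ is small relative to $d$, where the additive term in Theorem 3.1 dominates. The factor $d^{o(1)}$ between the randomized bounds remains. The exact dependence on $\log(1/\varepsilon)$ is also open.
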